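# The Price of Safe Exploration under Shared Constraints in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

Abstract— **We study agents that learn from noisy values of their own costs while every joint decision they execute must lie in a compact convex set, as happens when MPC-based policies share hard constraints. The game is strongly monotone, the costs have Hölder smoothness β ≥ 2, and regret is the cumulative Nikaido–Isoda gap, which vanishes at the variational equilibrium. We determine how the minimax regret grows with the number of episodes T for every feasible set with more than one point. It is of order √T, up to a factor √log T, if no constraint is shared. It is of order T^{(2β−1)/(4β−3)}, hence T^{3/5} for Lipschitz gradients, if the agents are coupled by inequalities only. It is linear if they are coupled by an equality. The lower bounds hold for centralized learners. The intermediate rate is attained without communication by agents that act through a projection and know their own part of a strictly feasible point and its margin. For projected exploration with bounded, centered weights and nondegenerate noise, we also show that the bias averages out when the step size dominates the cube of the exploration amplitude. An example shows that this threshold is sharp.**

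## I. Introduction

Reinforcement Learning (RL) requires exploration, while Model Predictive Control (MPC) is often chosen because it enforces hard constraints. A common way to reconcile them is to project the perturbed decision on the feasible set. Gros and Zanon [10] showed that this distorts the exploration and biases the policy gradient. They removed the bias, in the limit of small exploration, by accounting for the mean and covariance of the executed perturbation. A correction based on constraint tightening followed in [13]. These results leave open whether the distortion is only a defect of one estimator, or whether it has a cost that no method can avoid.

For a single decision maker with a smooth, strongly convex cost, the constraints do not change the exponent of the regret, which is $1/2$ with or without them [12], [18]. Strongly monotone games in which each agent has its own constraints behave similarly [2], [3], [5]. Many constraints, however, are shared, such as a line capacity or a bound on the state of a common plant. The payoff-based methods for this case in [14], [20], [21] rely on multipliers, and the decisions they execute while learning can be infeasible. It is also known that correlated exploration can move learners away from a Nash equilibrium [11], [19], and a projection on a shared constraint creates such a correlation. We are not aware of a minimax rate for learning under shared constraints that hold in every episode.

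In this paper we obtain that rate, for smooth strongly monotone games and every compact convex feasible set. Any coupling of the constraints, however slight, raises the exponent above $1/2$. The reason is that an agent must separate its own effect on its cost from the effect of the others. On an active shared constraint the two cannot be told apart, and leaving the constraint has a first-order cost. The lower bound applies to every bias correction, and a simple decentralized scheme attains it. We also determine when the correction of [10], applied by each agent separately, is sufficient, up to a critical scaling of the step size and under nondegeneracy conditions.

Section II describes the setting. Section III proves the lower and upper bounds and the resulting classification. Section IV treats MPC-based policies and projected exploration. Section V gives an example in which agent-wise corrections lead to a point that is not an equilibrium, and Section VI concludes.

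## II. Background

We consider $N$ agents interacting over episodes. Agent $i$ selects policy parameters $a_i\in\mathbb R^{n_i}$ and has expected episode cost $J_i(a)$, where $a=(a_i,a_{-i})\in\mathbb R^n$. Every executed $a$ must lie in a compact convex set $K$ with more than one point. We write $K_i$ for the projection of $K$ on the coordinates of agent $i$, and define

$$K^\times=K_1\times\dots\times K_N,\qquad F(a)=\big(\nabla_{a_1}J_1(a),\dots,\nabla_{a_N}J_N(a)\big).$$

No constraint is shared exactly when $K=K^\times$.

Fix an open ball $O\supset K^\times$ and $\beta\ge2$, and let $q=\lceil\beta\rceil-1$. We denote by $\|f\|_\beta$ the smallest number that bounds, on $O$, the derivatives of $f$ of orders $0,\dots,q$ and the $(\beta-q)$-Hölder constant of the $q$-th derivative.

*Assumption 1:* For given $\alpha,L>0$:

a. $\|J_i\|_\beta\le L$ for all $i$.

b. $(F(a)-F(b))^\top(a-b)\ge\alpha|a-b|^2$ for all $a,b\in O$.

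c. After $a_t$ is executed in episode $t$, agent $i$ observes $y_{i,t}\in[-2L,2L]$. Its mean, given the past and the randomization of the agents, is $J_i(a_t)$.

We call $\mathcal G$ the class of these games. In $\mathcal G$, each $\nabla J_i$ is $L$-Lipschitz and each $J_i$ is $\alpha$-strongly convex in $a_i$. There is a unique $a^\star\in K$ such that

$$F_\star^\top(a-a^\star)\ge0\quad\forall a\in K,\qquad F_\star:=F(a^\star).\tag{1}$$

This is the variational equilibrium [7], [17]. It is a generalized Nash equilibrium, meaning that no agent gains from a feasible unilateral change. It is the one in which all agents face the same prices for the shared constraints.

We measure performance with the Nikaido–Isoda function and its gap [7]:

$$\Psi(a,b)=\sum_i\big[J_i(a)-J_i(b_i,a_{-i})\big],\qquad G(a)=\max_{b\in K}\Psi(a,b).$$

They define two regrets,

$$R_T=\mathbb E\sum_{t=1}^TG(a_t),\qquad R_T^{\rm ext}=\max_{b\in K}\mathbb E\sum_{t=1}^T\Psi(a_t,b)\le R_T.\tag{2}$$

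For $K=K^\times$, $R_T^{\rm ext}$ is the sum of the usual regrets of the agents.

Throughout, $c,C>0$ denote constants that may change from line to line. They may depend on $K$, the dimensions and the data of the assumptions, but not on $T$. We also set

$$p=\frac{2\beta-1}{4\beta-3},\qquad D(a)=F_\star^\top(a-a^\star)+\alpha|a-a^\star|^2.$$

Both terms of $D$ are nonnegative on $K$. The first one is the cost of backing off from the active constraints.

*Lemma 1:* For all $a\in K$,

$$D(a)\le F(a)^\top(a-a^\star),\qquad \frac{\alpha}{2L}D(a)\le G(a)\le CD(a).$$

*Proof:* The first inequality is Assumption 1b. Smoothness and strong convexity of $J_i$ in $a_i$ give

$$-\tfrac L2|a-b|^2\le\Psi(a,b)-F(a)^\top(a-b)\le-\tfrac\alpha2|a-b|^2.$$

The choice $b=a+(\alpha/L)(a^\star-a)$ yields the lower bound on $G$. By (1), for $b\in K$,

$$F(a)^\top(a-b)\le F_\star^\top(a-a^\star)+C|a-a^\star||a-b|.$$

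Subtracting $\frac\alpha2|a-b|^2$ and maximizing over $|a-b|$ yields the upper bound. ■

### A. Agent-Wise Bias Correction

Let $\Pi_K$ be the Euclidean projection on $K$. We say that the agents act through the projection if they submit proposals, the projection of the joint proposal is executed, and each agent sees only its own executed component and its own $y_i$.

With nominal parameters $x\in K$, an amplitude $\sigma$ and a disturbance $d$ uniform on $\{\pm1\}^n$, the exploration is

$$e=\Pi_K(x+\sigma d)-x.$$

Let $\mu_i,\Sigma_i$ be the mean and covariance of $e_i$ given $x$. Applying the correction of [10] to the exploration that agent $i$ can see gives the one-sample estimate

$$\hat g_i=y_i\,\Sigma_i^{-1}(e_i-\mu_i).\tag{3}$$

For affine costs, its mean is

$$\nabla_{a_i}J_i+\Sigma_i^{-1}\sum_{j\ne i}\operatorname{Cov}(e_i,e_j)\nabla_{a_j}J_i.\tag{4}$$

The second term need not vanish with $\sigma$. A coordinator could remove it by inverting the full covariance of $e$. The next section shows that a loss remains whatever the coordinator does.

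## III. Exploration under Shared Constraints

In this section, a *scheme* is any randomized rule that selects $a_t\in K$ from the past observations of all agents. It may know $K,\alpha,\beta,L$ and $T$.

### A. Lower Bound

All lower bounds use conditionally independent observations $y_i\in\{\pm2L\}$. They rest on the classical two-point argument [22].

*Lemma 2:* Let $J,J'\in\mathcal G$ differ only in the cost of agent 1, by $h=J_1'-J_1$, and let their equilibria be at distance $\delta$. If a scheme satisfies $\mathbb E_J\sum_{t\le T}h(a_t)^2\le L^2$, then $R_T\ge cT\delta^2$ on $J$ or on $J'$.

*Proof:* The probability of $y_1=2L$ is $\frac12+J_1/(4L)\in[\frac14,\frac34]$. Bounding relative entropy by the $\chi^2$ divergence, episode $t$ contributes at most $h(a_t)^2/(3L^2)$. By the chain rule and Pinsker's inequality, the two laws of the history are within total variation $1/2$.

Let $A$ be the event that at least half of the $a_t$ are within $\delta/2$ of the equilibrium of $J$. Then $\mathbb P_J(A^c)+\mathbb P_{J'}(A)\ge1/2$. By Lemma 1, the cumulative gap is at least $cT\delta^2$ for $J$ on $A^c$, and for $J'$ on $A$. ■

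*Assumption 2:* There are unit vectors $\nu,\tau$, a constant $C_0$ and an agent, labeled 1, such that:

a. $|\nu^\top(a-a^\star)|\le C_0F_\star^\top(a-a^\star)$ for all $a\in K$.

b. $F_\star^\top\tau=0$, and $\operatorname{dist}(a^\star+s\tau,K)\le C_0s^2$ for all small $s\ge0$.

c. $\nu_1^\top\tau_1\ne0$.

Here $\nu$ is the normal of an active constraint. Part a says that slack in this constraint has a first-order cost. Part b says that the equilibrium can slide along $\tau$. Part c says that this sliding changes the share of the constraint used by agent 1.

*Theorem 1:* Let $J$ satisfy Assumption 2, and Assumption 1 with some $\alpha'>\alpha$ and $L'<L$. For every $\omega_0>0$ there is $c>0$ with the following property. For every $T$ there is $J'\in\mathcal G$, differing from $J$ only in $J_1$, with $\|J_1'-J_1\|_\beta\le\omega_0$, such that every scheme has

$$R_T\ge cT^p\quad\text{on }J\text{ or on }J'.$$

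If $\nu^\top(a-a^\star)=0$ on $K$, the same holds with $T$ in place of $T^p$.

*Proof:* Changing the sign of $\nu$ if needed, let $\nu_1^\top\tau_1=-\kappa<0$. Fix a smooth, compactly supported $\psi$ with $\psi(s)=s$ on $[-1,1]$. Define

$$u(a)=\nu_1^\top(a_1-a_1^\star),\qquad \ell(a)=\nu^\top(a-a^\star).$$

For $\sigma\in(0,1]$ and a small constant $\omega\in(0,1]$, let $\varepsilon=\omega\sigma^{\beta-1}$ and $J_1'=J_1+h$, where

$$h=\varepsilon\sigma\left[\psi\Big(\frac u\sigma\Big)-\psi\Big(\frac{u-\ell}\sigma\Big)\right].\tag{5}$$

Since $u-\ell$ does not depend on $a_1$, the new game has

$$F'=F+\varepsilon\,\psi'(u/\sigma)\,m,\qquad m=(\nu_1,0,\dots,0).$$

We have $\|h\|_\beta\le C\omega$, and $F'-F$ is $C\omega$-Lipschitz because $\beta\ge2$. Hence, for small $\omega$ and all $\sigma$, we have $J'\in\mathcal G$ and $\|h\|_\beta\le\omega_0$.

We first show that the equilibrium $a'$ of $J'$ moves by a distance $\delta=|a'-a^\star|$ of order $\varepsilon$. Lemma 1 for $J$ and (1) for $J'$ give

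$$\alpha\delta^2\le F(a')^\top(a'-a^\star)\le(F(a')-F'(a'))^\top(a'-a^\star)\le C\varepsilon\delta.$$

Thus $\delta\le C\varepsilon\le\sigma$ for small $\omega$, so $\psi'(u(a')/\sigma)=1$ and

$$F'(a')=F_\star+\varepsilon m+O(\delta).$$

Let $s=c_1\varepsilon$ with $c_1$ small, and take $b\in K$ with $|b-a^\star-s\tau|\le C_0s^2$. By (1) and Assumption 2b,

$$F_\star^\top(b-a')\le F_\star^\top(b-a^\star)\le Cs^2.$$

Also $m^\top(b-a')\le-\kappa s+C_0s^2+\delta$ and $|b-a'|\le C\varepsilon$. Therefore

$$0\le F'(a')^\top(b-a')\le-\kappa c_1\varepsilon^2+Cc_1^2\varepsilon^2+C\varepsilon\delta.$$

Fixing $c_1$ small enough gives $\delta\ge c\varepsilon$.

Next, (5) implies $|h|\le C\varepsilon\min(|\ell|,\sigma)$. With Assumption 2a and Lemma 1, this gives on $K$

$$h^2\le C\varepsilon^2\sigma|\ell|\le C\varepsilon^2\sigma\,G,\tag{6}$$

where $G$ is the gap of $J$. So either $R_T\ge c/(\varepsilon^2\sigma)$ on $J$, or Lemma 2 applies and $R_T\ge cT\varepsilon^2$ on one of the two games. For $\sigma=T^{-1/(4\beta-3)}$, both quantities are constant multiples of $T^p$.

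If $\ell=0$ on $K$, then $h=0$ on $K$, and Lemma 2 applies with $\sigma=1$. ■

Inequality (6) carries the argument: information on the position of the equilibrium along the constraint is obtained only in proportion to the slack accumulated.

### B. An Optimal Decentralized Scheme

The proof suggests probing the interior rarely, and otherwise executing the nominal parameters unperturbed. Suppose that $\bar a+r[-1,1]^n\subset K$ for some $r\in(0,1]$. Let $w_0,\dots,w_q$ be the weights for which $\sum_jw_jP(j/q)=P'(0)$ for all polynomials $P$ of degree at most $q$. Set

$$\gamma=\frac{2\beta-3}{2\beta},\qquad\sigma_k=k^{-1/(2\beta)},\qquad\eta_k=\frac4{\alpha(k+1)}.$$

Iteration $k=1,2,\dots$ consists of three steps.

1. For $\lceil k^\gamma\rceil$ episodes, submit $x_{k-1}-\eta_{k-1}\hat g_{k-1}$, or $\bar a$ if $k=1$. Call $x_k$ the executed projection.
2. Draw $d$ uniformly from $\{\pm1\}^n$ and let $v=\bar a+rd-x_k$. For $j=0,\dots,q$, submit $x_k+(j/q)\sigma_kv$ and observe $y^{(j)}$.
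3. Set $\hat g_{k,i}=\dfrac{d_i}{r\sigma_k}\sum_jw_jy_i^{(j)}$.

Each agent performs these steps on its own coordinates. It needs only $\bar a_i,r,\alpha,\beta$ and the episode count. The points in Step 2 are convex combinations of points of $K$, so the projection leaves them unchanged. Shrinking toward an interior point is taken from [3], [8], and higher-order differences from [6].

*Theorem 2:* For every game in $\mathcal G$ and every $T$, this scheme has $R_T\le Cr^{-2}T^p$, with $C$ independent of $\bar a$ and $r$.

*Proof:* Taylor's theorem gives

$$\sum_jw_jJ_i\big(x_k+(j/q)\sigma_kv\big)=\sigma_k\nabla J_i(x_k)^\top v+O(\sigma_k^\beta).$$

Since $\mathbb Ed=0$ and $\mathbb Edd^\top=I$,

$$\big|\mathbb E[\hat g_k\,|\,x_k]-F(x_k)\big|\le C\sigma_k^{\beta-1}/r,\qquad|\hat g_k|\le C/(r\sigma_k).$$

Let $\Delta_k=\mathbb E|x_k-a^\star|^2$ and $D_k=\mathbb ED(x_k)\ge\alpha\Delta_k$. The projection is nonexpansive, so Lemma 1 and Young's inequality yield

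$$\Delta_{k+1}\le\Delta_k-2\eta_kD_k+\tfrac\alpha2\eta_k\Delta_k+Cr^{-2}\big(\eta_k\sigma_k^{2\beta-2}+\eta_k^2\sigma_k^{-2}\big).$$

Using $2D_k\ge D_k+\alpha\Delta_k$, we obtain

$$\Delta_{k+1}+\eta_kD_k\le\frac{k-1}{k+1}\Delta_k+Cr^{-2}\eta_kk^{-(\beta-1)/\beta}.$$

Multiply by $k^\gamma(k+1)$. As $0<\gamma<1$, we have $k^\gamma(k-1)\le(k-1)^\gamma k$, and the terms in $\Delta$ telescope. As $\gamma-(\beta-1)/\beta=-1/(2\beta)$, it follows that

$$\sum_{k\le M}k^\gamma D_k\le Cr^{-2}\sum_{k\le M}\sigma_k.$$

At each point of Step 2, $D$ is at most $D(x_k)+C\sigma_k$. By Lemma 1, the regret of the first $M$ iterations is at most

$$C\sum_{k\le M}(k^\gamma D_k+\sigma_k)\le Cr^{-2}M^{(2\beta-1)/(2\beta)}.$$

At most $M\le CT^{1/(1+\gamma)}=CT^{2\beta/(4\beta-3)}$ iterations start within $T$ episodes, which gives the claim. ■

The interior point can itself be learned through the projection.

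*Corollary 1:* If $K$ has an interior, agents that act through the projection and know only $\alpha,\beta$ and $T\ge3$ can achieve $R_T\le CT^p\log^2T$ on $\mathcal G$.

*Proof:* For $\lceil\sqrt T\rceil$ episodes, the agents submit independent standard Gaussian vectors $\xi$. They take for $\bar a$ the average executed decision and run the scheme with $r=1/\log T$. The point $\mathbb E\,\Pi_K(\xi)$ is interior to $K$, because $\xi$ falls in an interior ball with positive probability. For large $T$, Hoeffding's inequality gives $\bar a+r[-1,1]^n\subset K$ except with probability $Ce^{-c\sqrt T}$. Since $G$ is bounded, Theorem 2 gives the result. ■

### C. Classification of Feasible Sets

For unshared constraints, the barrier method of [1], [12], extended to games in [2], applies. We include its analysis because we need a bound on the gap, not only on the distance to the equilibrium.

*Lemma 3:* If $K=K^\times$ and $T\ge2$, some scheme has $\mathbb E\sum_{t\le T}D(a_t)\le C\sqrt{T\log T}$ on $\mathcal G$.

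*Proof:* Restricting each agent to the affine hull of $K_i$, assume that $K$ has an interior. Let $B$ be a sum of self-concordant barriers of the $K_i$, with parameter $\vartheta$. Let $\Phi$ be $B$ plus a convex quadratic that is separable across agents, with minimizer $x$ and $H=\nabla^2\Phi(x)$. We use three standard facts [15], [16]:

- $x_i+H_i^{-1/2}d_i\in K_i$ if $|d_i|\le1$, where $H_i$ is the $i$-th diagonal block of $H$.
- $\Phi(x')+g^\top(x'-x)\ge\Phi(x)-g^\top H^{-1}g$ for all $x'$, if $g^\top H^{-1}g\le1/4$.
- $B(a+(x-a)/T)\le B(x)+\vartheta\log T$ for all $a\in K$.

Let $\Phi_1=B$, and let $x_t,H_t$ be the minimizer and Hessian of $\Phi_t$. Agent $i$ draws $d_i$ uniformly on its unit sphere, plays $x_{t,i}+H_{t,i}^{-1/2}d_i$, and sets $\hat g_{t,i}=n_iy_{i,t}H_{t,i}^{1/2}d_i$. The update is $\Phi_{t+1}=\Phi_t+\eta f_t$, with

$$f_t(x)=\hat g_t^\top(x-x_t)+\tfrac\alpha4|x-x_t|^2,\qquad\eta=\min\Big\{\sqrt{\tfrac{\log T}T},\tfrac1{4Ln}\Big\}.$$

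The second fact gives $\min\Phi_{t+1}\ge\min\Phi_t-C\eta^2$. For $b=a^\star+(x_1-a^\star)/T$, the third fact then gives

$$-\sum_{t\le T}f_t(b)\le\vartheta\log T/\eta+C\eta T.\tag{7}$$

Let $\rho_t^2=\|H_t^{-1}\|$. Then $\rho_1\le C$, and $\rho_t^2\le2/(\alpha\eta(t-1))$ for $t\ge2$. By the divergence theorem, as in [8], the conditional mean of $\hat g_{t,i}$ is an average of $\nabla_{a_i}J_i$ over points of $K$ within $C\rho_t$ of $x_t$. Lemma 1 and Young's inequality therefore give

$$-\mathbb Ef_t(b)\ge\tfrac12\mathbb ED(x_t)-C\,\mathbb E\rho_t^2-C/T.$$

The perturbation is centered, so $\mathbb ED(a_t)\le\mathbb ED(x_t)+C\,\mathbb E\rho_t^2$. Summing over $t$ and using (7) completes the proof. ■

The preceding results combine into the main theorem.

*Theorem 3:* Let $\beta\ge2$, and let $L$ be sufficiently large in terms of $\alpha$ and $O$. Let $\mathcal R_T(K)$ be the infimum over schemes of the supremum of $R_T$ over the games and observations allowed by Assumption 1. For $T\ge2$:

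(i) If $K=K^\times$, then $c\sqrt T\le\mathcal R_T(K)\le C\sqrt{T\log T}$.

(ii) If $K\ne K^\times$ and $\dim K=\dim K^\times$, then
$$cT^{\frac{2\beta-1}{4\beta-3}}\le\mathcal R_T(K)\le CT^{\frac{2\beta-1}{4\beta-3}}.$$

(iii) If $\dim K<\dim K^\times$, then $cT\le\mathcal R_T(K)\le CT$.

The same bounds hold with $R_T^{\rm ext}$ in place of $R_T$.

*Proof:* In cases (i) and (ii), we restrict each agent to the affine hull of $K_i$, so that $K$ has an interior. The upper bounds follow from Lemmas 1 and 3, from Theorem 2, and from the boundedness of $G$, respectively.

For the lower bounds we use the games

$$J_i(a)=\alpha|a_i-a_i^\star|^2-\lambda\,\nu_i^\top(a_i-a_i^\star),\qquad\lambda\in\{0,1\}.\tag{8}$$

They have monotonicity modulus $2\alpha$, and $\|J_i\|_\beta<L$ when $L$ is large.

*Case (i).* Take $\lambda=0$ and $a^\star$ interior. Let $\tau$ be a unit vector supported on one agent, labeled 1, and let $h=-2\alpha\varepsilon\tau^\top(a-a^\star)$. For small $\varepsilon$, the equilibrium moves to $a^\star+\varepsilon\tau$, and $h^2\le C\varepsilon^2G$. Lemma 2 gives a regret of at least $c\min(\varepsilon^{-2},T\varepsilon^2)$. We take for $\varepsilon$ a small multiple of $T^{-1/4}$.

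*Case (ii).* Since $K\ne K^\times$, some interior point of $K^\times$ lies outside $K$. The segment joining it to an interior point of $K$ crosses $\partial K$ in the interior of $K^\times$. Take an interior point $z$ of $K$ close to this crossing, and let $a^\star$ be a nearest point of $\partial K$ to $z$. Then $a^\star$ is also interior to $K^\times$.

The ball centered at $z$ through $a^\star$ lies in $K$. Hence $\nu=(a^\star-z)/|a^\star-z|$ is an outer normal of $K$ at $a^\star$. If $\nu$ had a single nonzero block, then $\nu^\top(a-a^\star)\le0$ would hold on all of $K^\times$, which is impossible at an interior point of $K^\times$. So $\nu$ has at least two nonzero blocks, one of which we label 1.

Let $\tau$ be the normalized component of $(\nu_1,0,\dots,0)$ orthogonal to $\nu$. For $\lambda=1$, the game (8) has equilibrium $a^\star$ and $F_\star=-\nu$. Assumptions 2a and 2c hold by construction, and the inner ball gives 2b. Theorem 1 applies.

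*Case (iii).* The direction space $V$ of $K$ is not the product of its projections. Hence there are a unit vector $\tau\in V$ and an agent, labeled 1, with $(\tau_1,0,\dots,0)\notin V$. So some unit vector $\nu\perp V$ has $\nu_1^\top\tau_1\ne0$. Take $\lambda=0$ and $a^\star$ in the relative interior of $K$. Then Assumption 2 holds and $\nu^\top(a-a^\star)=0$ on $K$, so the last statement of Theorem 1 applies.

In all these games, including those perturbed by (5), each $J_i$ is a function $f_i(a_i)$ plus a function of $a_{-i}$. Thus $\Psi(a,b)=\sum_i[f_i(a_i)-f_i(b_i)]$, and $R_T^{\rm ext}=R_T$. ■

The hard instances are therefore separable allocation problems, in which the regret is the excess of $\sum_if_i$ over its minimum on $K$. Their only complication is an unknown effect of the other agents on one measured cost.

## IV. Policy Gradient for MPC-Based Policies

Consider a linear system driven by $N$ agents over a finite horizon, with polytopic disturbances and polyhedral state and input constraints. Let $a_i$ collect the feedforward inputs and disturbance-feedback gains of agent $i$. The parameters that satisfy the constraints robustly form a polyhedron [9], which we take to be bounded. If the episode costs satisfy Assumption 1, the rate near a given game can be read from the active set.

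*Corollary 2:* Let $K$ be a polytope, and let $J$ satisfy Assumption 1 with $\alpha'>\alpha$ and $L'<L$. Assume strict complementarity, i.e., that $a^\star$ is in the relative interior of the face $E=\arg\min_{a\in K}F_\star^\top a$.

(i) If the direction space of $E$ is not a product across agents, the $T^p$ lower bound of Theorem 1 holds at $J$.

(ii) If it is a product, some scheme has $R_T\le C\sqrt{T\log T}$ for all games in a $\|\cdot\|_\beta$-neighborhood of $J$.

*Proof:* For (i), choose $\tau$ parallel to $E$ and $\nu$ orthogonal to $E$, as in case (iii) above. Assumptions 2b and 2c hold. By convexity, it suffices to check 2a at the vertices of $K$. Both sides vanish at the vertices in $E$, and the right side is positive at the others.

For (ii), $E$ contains a compact convex product set $K_0$ that is a neighborhood of $a^\star$ in $E$. For a nearby game $J'$, strong monotonicity makes $a'$ close to $a^\star$ and $F'(a')$ close to $F_\star$. Since $a'$ minimizes $F'(a')^\top a$ over $K$, it lies in $E$, hence in $K_0$. We apply Lemma 3 on $K_0$ and Lemma 1 on $K$. If $K_0$ is a single point, the regret is zero. ■

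We now return to the usual practice of perturbing every episode and projecting:

$$a_t=\Pi_K(x_t+\sigma d_t),\qquad \hat g_{t,i}=\frac{y_{i,t}\,z_{t,i}}\sigma,\qquad x_{t+1}=\Pi_K(x_t-\eta\hat g_t).\tag{9}$$

Here $x_1\in K$, the $d_t$ are independent and uniform on $\{\pm1\}^n$, and the weight $z_t$ is a function of $(x_t,d_t)$. The parameters $\sigma,\eta$ depend on $T$ and obey the usual conditions for one-point gradient estimates:

$$\sigma\to0,\qquad\eta/\sigma^2\to0,\qquad\eta T\to\infty.\tag{10}$$

*Assumption 3:* The set $K$ has an interior, and for a constant $Z$ independent of $T$:

a. $\mathbb E[z\,|\,x]=0$, $|z|\le Z$, and $\operatorname{Cov}(z_i\,|\,x)\succeq I/Z$ for all $i$.

b. $z=d$ whenever $\operatorname{dist}(x,\partial K)\ge\sigma\sqrt n$.

c. Given the past and $d_t$, the covariance of $y_t$ is at least $I/Z$.

Parts a and b hold for $z=d$. They also hold for the correction (3), where $z_i=\sigma\Sigma_i^{-1}(e_i-\mu_i)$, provided that $\Sigma_i\succeq c\sigma^2I$.

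*Theorem 4:* Under Assumptions 1 and 3 and conditions (10), the scheme (9) satisfies, for large $T$,

$$\frac{R_T}T\le C\Big(\frac1{\eta T}+\frac\eta{\sigma^2}+\sigma+\frac{\sigma^3}\eta\Big).$$

In particular, $R_T/T\to0$ if $\eta/\sigma^3\to\infty$.

*Proof:* Let $\rho=\sigma\sqrt n$, and let $S$ be the layer of points of $K$ at distance less than $\rho$ from $\partial K$. We have $|\hat g_t|\le C/\sigma$. Since $z$ is centered and $|a_t-x_t|\le\rho$, we also have $|\mathbb E[\hat g_t\,|\,x_t]|\le C$. Outside $S$, $\mathbb E[\hat g_t\,|\,x_t]=F(x_t)+O(\sigma)$. Expanding $|x_{t+1}-a^\star|^2$ and using Lemma 1 gives

$$\frac{R_T}T\le C\Big(\frac1{\eta T}+\frac\eta{\sigma^2}+\sigma+\frac1T\sum_{t\le T}\mathbb P(x_t\in S)\Big).\tag{11}$$

It remains to bound the time spent in $S$.

Write $\delta_t=-\eta\hat g_t$ and $k_t=x_t+\delta_t-x_{t+1}$. We first bound the total push of the boundary, in the manner of local-time estimates for projected diffusions [4]. Let $K$ contain the ball of center $\bar a$ and radius $r$. As $k_t$ is an outer normal at $x_{t+1}$, we have $k_t^\top(x_{t+1}-\bar a)\ge r|k_t|$. Hence

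$$|x_{t+1}-\bar a|^2+2r|k_t|\le|x_t+\delta_t-\bar a|^2.$$

Taking expectations, summing and using (10) gives $\sum_t\mathbb E|k_t|\le C\eta T$.

Let $\chi(x)$ be the distance from $x$ to the convex set of points of $K$ at depth at least $2\rho$. Then $\chi\ge\rho$ on $S$. Also $\chi\le C\sigma$ on $K$, because $x+(2\rho/r)(\bar a-x)$ has depth at least $2\rho$. The function $U=\chi^2/2$ is convex and differentiable, with $|\nabla U|=\chi$.

For large $T$ we have $|\delta_t|\le\rho$. If $x_t\in S$, then $v_t=\nabla\chi(x_t)$ is a unit vector and $\chi(x_t+\delta_t)\ge\chi(x_t)+v_t^\top\delta_t\ge0$. We square this inequality on $S$, and use the convexity of $U$ elsewhere and for the projection step. This gives

$$U(x_{t+1})\ge U(x_t)+\nabla U(x_t)^\top\delta_t+\tfrac12(v_t^\top\delta_t)^2\,\mathbf 1_{x_t\in S}-C\sigma|k_t|.$$

The linear term has mean at least $-C\sigma\eta$. By Assumptions 3a and 3c, $\mathbb E[(v_t^\top\delta_t)^2\,|\,x_t]\ge\eta^2/(Z\sigma)^2$ on $S$. Summing over $t$,

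$$\frac{\eta^2}{\sigma^2}\sum_{t\le T}\mathbb P(x_t\in S)\le C\sigma^2+C\sigma\eta T\le C\sigma\eta T.$$

Inserting this in (11) proves the theorem. ■

When $\eta\gg\sigma^3$, the noise of the updates keeps the nominal parameters out of the layer in which the exploration is distorted. The cross-covariances in (4) then need no correction.

## V. Example

We now show that the threshold $\sigma^3$ cannot be lowered, even with exact agent-wise means and covariances. Take two scalar agents, write $a=(u+v,\,u-v)$, and let

$$K=\{-1\le u\le0,\ |v|\le7\},$$

$$J_1=\tfrac12(a_1-1)^2+\tfrac{22}5a_2,\qquad J_2=\tfrac12(a_2-1)^2-\tfrac{22}5a_1.$$

Each agent prefers the value 1, and they share the constraint $a_1+a_2\le0$. The variational equilibrium is $(0,0)$. The point $(2,-2)$ is not a generalized Nash equilibrium, since agent 1 can move to $a_1=1$ and lower its cost by $1/2$.

*Proposition 1:* Run (9) with the corrected estimates (3), under Assumption 1c and conditions (10). If $\eta/\sigma^3\to0$, then

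$$\frac1T\sum_{t\le T}\mathbb E|a_t-(2,-2)|^2\to0.$$

If instead $\eta/\sigma^3\to\infty$ and Assumption 3c holds, the same limit holds with $(0,0)$ in place of $(2,-2)$.

*Proof:* From now on, $(u,v)$ are the coordinates of $x_t$. The disturbance moves exactly one of them by $\pm\sigma$, and the projection clips them separately. For $\sigma\le1/2$, each of $e_u/\sigma$ and $e_v/\sigma$ is, up to sign, uniform on the list $(s,-1,0,0)$ for some $s\in[0,1]$. Its mean is at most $1/4$ in modulus, and its variance is

$$\frac{1+s^2}4-\frac{(1-s)^2}{16}\in\Big[\frac3{16},\frac12\Big].$$

Since $e_ue_v=0$, we get $\Sigma_i\ge\sigma^2/4$. The second claim now follows from Theorem 4 and Lemma 1.

For the first claim, let

$$r_i=\frac{\operatorname{Cov}(e_1,e_2)}{\Sigma_i}=\frac{\operatorname{Var}e_u-\operatorname{Var}e_v}{\Sigma_i},\qquad|r_i|\le\frac54.$$

By (4) and a Taylor expansion, the conditional mean of $\hat g$ has coordinates

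$$g_u=u-1+\tfrac{11}5(r_1-r_2)+O(\sigma),\qquad g_v=v+\tfrac{11}5(r_1+r_2)+O(\sigma).$$

Let $\zeta=\min(1,|u|/\sigma)$. If $|v|\le7-\sigma$, then $e_v$ is centered with variance $\sigma^2/2$, and

$$r_1=r_2=-\tfrac5{11}+O(\zeta).\tag{12}$$

Write $\langle\cdot\rangle$ for $T^{-1}\sum_t\mathbb E[\cdot]$. Let $W$ be a convex function of one coordinate, with a minimizer in the feasible interval and a $\kappa$-Lipschitz derivative. Clipping does not increase $W$. A second-order expansion summed over $t$ therefore gives, for the corresponding coordinate $g$,

$$\langle W'g\rangle\le\frac{\operatorname{osc}_KW}{\eta T}+C\kappa\frac\eta{\sigma^2}.\tag{13}$$

We apply (13) three times.

First take $W=\frac12(|v|-6)_+^2$. For $|v|\ge6$ we have $\operatorname{sign}(v)g_v\ge\frac12-O(\sigma)$. Hence $\langle(|v|-6)_+\rangle\to0$, and the fraction of time with $|v|>7-\sigma$ vanishes.

Next take $W$ with $W'(u)=-\zeta$ for $u\le0$ and $W'(u)=0$ for $u>0$. Here $\kappa=1/\sigma$, so the right side of (13) vanishes because $\eta/\sigma^3\to0$. For small $\sigma$, we have $g_u\le-\frac12$ whenever $|v|\le7-\sigma$. Hence $\langle\zeta\rangle\to0$, and so $\langle u^2\rangle\to0$.

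Finally take $W=\frac12(v-2)^2$. By (12), $g_v=v-2+O(\zeta+\sigma)$ outside a vanishing fraction of time. Hence $\langle(v-2)^2\rangle\to0$. Since $|a_t-x_t|\le\sqrt2\,\sigma$, the claim follows. ■

## VI. Conclusions

For smooth, strongly monotone games, we determined the minimax exponent of the regret when every executed decision must lie in a compact convex set. It is $1/2$ without shared constraints, $(2\beta-1)/(4\beta-3)$ with shared inequalities, and $1$ with a shared equality. Under shared constraints, the restriction of the exploration therefore has a cost that no bias correction removes. Rare one-sided probes attain the intermediate rate without communication. Under nondegeneracy conditions, persistent projected exploration is consistent when $\eta\gg\sigma^3$, and it can settle away from every equilibrium when $\eta\ll\sigma^3$.

The lower bounds concern the variational equilibrium and do not exclude that some other generalized Nash equilibrium is cheaper to learn. The dependence of the constants on the dimension, and the critical regime $\eta\asymp\sigma^3$, are not settled here.
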